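# Almost sure convergence of optimal controls in relaxed stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dynamic stochastic optimization problems whose almost sure constraints are relaxed, date by date, into conditional expectation constraints. We ask whether the optimal controls converge almost surely when the conditioning σ-algebras increase. Take a strongly convex quadratic cost, a demand in $L^p$ with $p>1$, and controls that observe the whole scenario, and measure the coupling between dates by a spectral radius $\rho$. We show that convergence holds when $\rho<\min(1,p-1)^{1/p}$, and that this bound cannot be raised. With two dates the condition is necessary and sufficient, and for $p\le2$ we find the best constant in the corresponding extension of Doob's inequality. With three dates the controls can diverge almost surely although the demand is bounded. We end with a sufficient condition and a counterexample for nonanticipative problems.

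## 1 Introduction

A stochastic optimization problem asks for random variables, the controls, that minimize an expected cost. Many of its constraints must hold scenario by scenario, as in

$$\min_U\ J(U)\quad\text{s.t.}\quad \Theta_t(U)=0,\quad t=1,\dots,T, \tag{1}$$

where $\Theta_t$ may be the difference between production and demand at date $t$. The multiplier of each constraint is a price that depends on the scenario. One way to simplify the prices is to require only $\mathbb E(\Theta_t(U)\mid\mathcal F_{n,t})=0$, for small σ-algebras $\mathcal F_{n,t}$. This relaxation underlies Dual Approximate Dynamic Programming [3].

Leclère [8] proved that, under continuity assumptions, the relaxed problems epi-converge to (1) when the σ-algebras converge in Kudo's sense. See [5] for related results on the approximation of information. Such results describe the limits of subsequences of controls, and for a strongly convex quadratic problem one also has convergence in mean square. Neither says whether the decisions computed for the scenario that actually occurs will settle down. We study this question in the most favourable case, where each sequence $(\mathcal F_{n,t})_n$ increases.

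With one date, cost $\mathbb E(U^2)$ and constraint $U=D$, the relaxed solution is $\mathbb E(D\mid\mathcal F_n)$, and the theorems of Lévy and Doob give the answer. Andô and Amemiya [2] extended this to nonlinear predictors. With several dates, the prices solve a team problem in the sense of Radner [11], with one member per date; see also [6]. They are orthogonal projections onto increasing subspaces, but they need not form a martingale. General projections of this kind can diverge almost surely, as Menshov showed [10] (see also [7]). We know of no earlier result deciding which behaviour relaxed problems have.

We answer in terms of a coupling coefficient $\rho$ of the quadratic cost, defined in Section 2. Set

$$\rho_p=\min(1,p-1)^{1/p}\quad(1<p<\infty),\qquad \rho_\infty=1 .$$

For a demand in $L^p$ and controls that observe the whole scenario, we prove the following.

- If $\rho<\rho_p$, the relaxed controls converge almost surely. Inserting Doob's inequality into the optimality conditions only covers $\rho<1-1/p$.
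- With two dates, one always has $\rho<1$, and convergence for all demands and all increasing σ-algebras is equivalent to $\rho<\rho_p$.
- A bounded demand can give almost sure divergence with three dates. With more dates, it can do so with $\rho$ arbitrarily close to $1$.

So $\rho_p$ is the exact critical value for every $p>1$. We do not decide the boundary case $\rho=1$, $p\ge2$.

Section 2 states the problem. Section 3 proves a maximal inequality and a convergence theorem, both valid for nonlinear problems. Section 4 builds the examples showing sharpness. Section 5 treats nonanticipative controls.

## 2 Problem statement

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and write $[T]=\{1,\dots,T\}$. A *refining scheme* is a family $(\mathcal F_{n,t})_{n\ge1,\,t\in[T]}$ such that, for each $t$, the sequence $(\mathcal F_{n,t})_n$ increases and generates $\mathcal F$. No relation between different dates is assumed. The scheme is *finite* if every $\mathcal F_{n,t}$ is finite.

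Let $A$ be a symmetric positive definite $T\times T$ matrix, let $B=A^{-1}$, and let the demand $D$ be a random vector. We consider

$$\min_U\ \tfrac12\,\mathbb E(U^\top AU)\quad\text{s.t.}\quad U_t=D_t,\quad t\in[T], \tag{2}$$

and its relaxation

$$\min_U\ \tfrac12\,\mathbb E(U^\top AU)\quad\text{s.t.}\quad \mathbb E(U_t-D_t\mid\mathcal F_{n,t})=0,\quad t\in[T]. \tag{3}$$

Here $U$ is the total production. If it is shared optimally among units with cost matrices $A_i$, then $B=\sum_iA_i^{-1}$ and unit $i$ produces $A_i^{-1}AU$.

The solution of (3) is $U_n=B\lambda_n$, where the *prices* $\lambda_n$ satisfy

$$\lambda_{n,t}\ \text{is }\mathcal F_{n,t}\text{-measurable},\qquad \mathbb E\big((B\lambda_n-D)_t\mid\mathcal F_{n,t}\big)=0. \tag{4}$$

Indeed, for $D\in L^2$, (4) says that $\lambda_n$ is the projection of $AD$ onto $\prod_tL^2(\mathcal F_{n,t})$ for the inner product $\mathbb E(X^\top BY)$. Then $U_n$ is feasible, and $\mathbb E\big((AU_n)^\top(U-U_n)\big)=0$ for every feasible $U$. The subspaces increase and their union is dense, so $U_n\to D$ in $L^2$.

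For a finite scheme, (4) is a finite positive definite system, and it solves (3) for every integrable $D$. For other schemes and $D\notin L^2$, we take (4) as the definition of $U_n$, as one does for conditional expectations.

The *coupling* $\rho(A)$ is the spectral radius of the matrix $\Gamma$ given by

$$\Gamma_{tt}=0,\qquad \Gamma_{st}=\frac{|B_{st}|}{\sqrt{B_{ss}B_{tt}}}\quad(s\ne t).$$

The condition $\rho(A)<1$ is known as generalized diagonal dominance, or walk-summability [9], of $B$. For $T=2$ we have $\rho(A)=|A_{12}|/\sqrt{A_{11}A_{22}}<1$.

## 3 Convergence result

In Sections 3.1 and 3.2 we take $1<p\le2$, $q=p/(p-1)$ and $\varphi(x)=x^{p-1}$. We write $\Delta\varphi(x_n)=\varphi(x_n)-\varphi(x_{n-1})$.

A *symmetric Markov operator* is a positive linear map $Q$ on $L^1$ such that $Q1=1$ and $\mathbb E(X\,QY)=\mathbb E(Y\,QX)$ for bounded $X,Y$. It has norm one on every $L^p$.

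### 3.1 Preliminaries

We start from a deterministic inequality, in the spirit of the pathwise proofs of Doob's inequality in [1]. Here two paths are compared.

**Lemma 1.** *Let $(x_n)$ and $(y_n)$ be nondecreasing sequences with $x_0=y_0=0$. Then*

$$\sum_{n=1}^N(x_n-y_n)\big(\Delta\varphi(x_n)-\Delta\varphi(y_n)\big)\ \ge\ \Big(1-\frac1{\rho_p}\Big)\frac{x_N^p+y_N^p}{q}.$$

*Proof.* Set $W(x,y)=(x^p+y^p)/q-\max(x,y)\,\varphi(\min(x,y))$. Since $\rho_p^p=p-1$, Young's inequality gives $\rho_p\,x\,y^{p-1}\le(x^p+y^p)/q$. So $W(x_N,y_N)$ is at least the right-hand side. It suffices to show that each term of the sum is at least the corresponding increment of $W$.

Consider a step from $(a,b)$ to $(a+h,b+k)$. By symmetry assume $a+h\ge b+k$. If $a<b$, exchange the two starting values and keep the endpoint. Both coordinates are still nondecreasing, the increment of $W$ is unchanged, and the term does not increase. We may therefore assume $a\ge b$.

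Put $f_a(z)=\varphi(a+z)-\varphi(a)$, and define $f_b$ likewise. Expanding, the term minus the increment of $W$ equals

$$\Big[\int_0^hf_a+\int_0^kf_b-kf_a(h)\Big]+\big[h\varphi(b)-bf_a(h)\big].$$

Concavity of $\varphi$ gives $f_a\le f_b$ and $bf_b(h)\le h\varphi(b)$, so the second bracket is nonnegative. As $f_a$ is nondecreasing,

$$\int_0^kf_b\ge\int_0^kf_a\ge\int_0^hf_a+(k-h)f_a(h).$$

The first bracket is thus at least $2\int_0^hf_a-hf_a(h)$. This is nonnegative because $f_a$ is concave and $f_a(0)=0$. ∎

**Lemma 2.** *Let $(\mathcal F_n)$ be a filtration, $Q$ a symmetric Markov operator, $g\ge0$ in $L^p$, and $0\le\rho<\rho_p$. Suppose that $X_n\in L^p(\mathcal F_n)$ and $|X_n|\le\mathbb E(g+\rho Q|X_n|\mid\mathcal F_n)$ for all $n\geq1$. Then*

$$\Big\|\sup_n|X_n|\Big\|_p\le\frac{q}{1-\rho/\rho_p}\,\|g\|_p .$$

*Proof.* Let $x_0=0$ and $x_n=\max_{k\le n}|X_k|$. Define

$$I=\mathbb E\sum_{n\le N}x_n\,\Delta\varphi(x_n),\qquad I'=\mathbb E\sum_{n\le N}(Qx_n)\,\Delta\varphi(x_n).$$

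The variable $\Delta\varphi(x_n)$ is nonnegative, lies in $L^q(\mathcal F_n)$, and vanishes unless $x_n=|X_n|$. Multiplying the assumption by it and summing gives

$$I-\rho I'\le\mathbb E\big(g\,\varphi(x_N)\big)\le\|g\|_p\|x_N\|_p^{p-1}. \tag{5}$$

Suppose first that $x_1,\dots,x_N$ are constant on the cells $F_i$ of a finite partition. The weights $\mathbb E(1_{F_i}Q1_{F_j})$ are nonnegative and symmetric, with marginals $\mathbb P(F_i)$. Apply Lemma 1 to the paths on $F_i$ and $F_j$, and sum with these weights. We get

$$I-I'\ge(1-1/\rho_p)\,\mathbb E(x_N^p)/q.$$

The same inequality holds in general. To see it, round $\min(x_n,m)$ down to a multiple of $1/m$ and let $m\to\infty$. The rounded variables converge in $L^p$, and their images under $\varphi$ converge in $L^q$.

Moreover $I\ge\mathbb E\int_0^{x_N}z\,d\varphi(z)=\mathbb E(x_N^p)/q$. Therefore

$$I-\rho I'=(1-\rho)I+\rho(I-I')\ge(1-\rho/\rho_p)\,\mathbb E(x_N^p)/q.$$

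Combine this with (5) and let $N\to\infty$. ∎

### 3.2 Convergence in the general case

In the next theorem, $\Psi$ stands for one update of the prices, and $\lambda_n$ is the fixed point obtained when each update is followed by conditioning.

**Theorem 1.** *Let $1<p\le2$ and $0\le\rho<\rho_p$. Let $(\mathcal F_n)$ be a filtration generating $\mathcal F$, and $Q$ a symmetric Markov operator. Assume that $\Psi:L^p\to L^p$ satisfies*

$$|\Psi(X)-\Psi(Y)|\le\rho\,Q|X-Y|.$$

*Then the equations $\lambda=\Psi(\lambda)$ and $\lambda_n=\mathbb E(\Psi(\lambda_n)\mid\mathcal F_n)$ have unique solutions in $L^p$, and*

$$\Big\|\sup_n|\lambda_n|\Big\|_p\le\frac{q}{1-\rho/\rho_p}\,\|\Psi(0)\|_p .$$

*Moreover $\lambda_n\to\lambda$ and $Q|\lambda_n-\lambda|\to0$ almost surely.*

*Proof.* Both maps are contractions of $L^p$, since $\rho<1$. The inequality is Lemma 2 with $g=|\Psi(0)|$.

We conclude by the domination argument of Blackwell and Dubins [4]. The variables $e_k=\sup_{n\ge k}|\lambda_n-\lambda|$ lie in $L^p$ and decrease to some $e$. For $n\ge k$,

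$$|\lambda_n-\lambda|\le\rho\,\mathbb E(Qe_k\mid\mathcal F_n)+|\mathbb E(\lambda\mid\mathcal F_n)-\lambda|.$$

Lévy's theorem gives $e\le\rho Qe_k$, so $\|e\|_p\le\rho\|e_k\|_p$. Letting $k\to\infty$ yields $e=0$. Finally $Q|\lambda_n-\lambda|\le Qe_n$, which decreases and tends to $0$ in $L^p$. ∎

### 3.3 Dynamic problem

**Theorem 2.** *Let $1<p\le\infty$, $D\in L^p$ and $\rho=\rho(A)<\rho_p$. For every refining scheme, (4) has a unique solution in $L^{\min(p,2)}$, and $U_n\to D$ almost surely. If moreover $p\le2$, $T=2$ and $B_{11}=B_{22}=1$, then*

$$\Big(\mathbb E\sum_{t}\sup_n|\lambda_{n,t}|^p\Big)^{1/p}\le\frac{q}{1-\rho/\rho_p}\Big(\mathbb E\sum_t|D_t|^p\Big)^{1/p}. \tag{6}$$

*Proof.* We may assume $p\le2$, since $\rho_p=1$ for $p\ge2$. The Perron–Frobenius theorem, applied to each irreducible block of $\Gamma$, gives a positive vector $w$ with $\Gamma w\le\rho w$. For $T=2$ take $w=(1,1)$.

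Give $\Omega\times[T]$ the product of $\mathbb P$ with the probability proportional to $w_t^2$. Let $\mathcal F_n$ consist of the sets whose section at each $t$ lies in $\mathcal F_{n,t}$. In the variables $X_t=\sqrt{B_{tt}}\,\lambda_{n,t}/w_t$, system (4) reads $X=\mathbb E(\Psi(X)\mid\mathcal F_n)$, where

$$\Psi(X)_t=\frac{D_t}{w_t\sqrt{B_{tt}}}-\sum_{s\ne t}\frac{B_{ts}}{\sqrt{B_{ss}B_{tt}}}\,\frac{w_s}{w_t}\,X_s .$$

Let $Q$ act on the date through the stochastic matrix with off-diagonal entries $Q_{ts}=\Gamma_{ts}w_s/(\rho w_t)$. If $\rho=0$, take the identity. Since $w_t^2Q_{ts}=w_s^2Q_{st}$, this is a symmetric Markov operator, and Theorem 1 applies. The fixed point of $\Psi$ corresponds to the prices $AD$. ∎

## 4 Examples

We build the examples on finite spaces and then assemble them. For vectors, $|\cdot|$ denotes the maximum norm.

### 4.1 A technical lemma

A *block* consists of a finite probability space, a demand, and for each date a finite increasing sequence of σ-algebras, indexed by a common set of *stages*. Its prices are the solutions of (4).

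Given blocks $k=1,2,\dots$, take the product of their probability spaces and run them one after another. At stage $n$ of block $k$, the σ-algebra of date $t$ is generated by the first $k-1$ coordinates and by $\mathcal F^k_{n,t}$. This defines a finite refining scheme.

**Lemma 3.** *Let block $k$ have demand $D^k$ and prices $\lambda_n^k$. Let $h_k$ be a real function of the first $k-1$ coordinates, and suppose that $D=\sum_kh_k(D^k-\mathbb ED^k)$ converges in $L^1$. At stage $n$ of block $k$, the prices for the demand $D$ are*

$$A\sum_{i<k}h_i(D^i-\mathbb ED^i)+h_k(\lambda_n^k-A\,\mathbb ED^k).$$

*Proof.* This vector has the required measurability. Multiplying it by $B$ and subtracting $D$ leaves

$$h_k(B\lambda_n^k-D^k)-\sum_{i>k}h_i(D^i-\mathbb ED^i).$$

By independence, both terms have zero conditional expectation at each date. ∎

### 4.2 Two dates

Let $T=2$ and $\rho=\rho(A)$. After multiplying each pair $(U_t,D_t)$ by a nonzero constant, we may assume $B_{11}=B_{22}=1$ and $B_{12}=-\rho$. System (4) becomes $\lambda_{n,t}=\mathbb E(D_t+\rho\lambda_{n,3-t}\mid\mathcal F_{n,t})$. On a block the right-hand side is an order-preserving contraction. Iterating it shows that

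$$\mu_{n,t}\le\mathbb E(D_t+\rho\mu_{n,3-t}\mid\mathcal F_{n,t})\ \text{ for }t=1,2\quad\Longrightarrow\quad\mu_n\le\lambda_n. \tag{7}$$

In the next construction, one price climbs to a height $X$. While it stays there, the other climbs to a height $Y$ on a much faster time scale.

**Lemma 4.** *Let $X,Y,G,H$ be nonnegative random variables on a finite probability space $(\Xi,\nu)$. Suppose that every value $z$ of $X$ or $Y$ satisfies*

$$\mathbb E\big((G-z)1_{X\ge z}\big)+\mathbb E\big((H+\rho X-z)1_{Y\ge z}\big)\ge0. \tag{8}$$

*Then for $1<p<\infty$ and $\delta>0$ there is a block, carrying a copy of $(X,Y)$, such that:*

- *$\mathbb E(|D_1|^p+|D_2|^p)\le\mathbb E(G^p+H^p)+\delta$;*
- *at every point, $(\max_n\lambda_{n,1},\max_n\lambda_{n,2})$ dominates $(X,Y)$ or $(Y,X)$.*

*Proof.* Let $z_0<\dots<z_M$ be the values of $X$ and $Y$, and write $X(\xi)=z_{i(\xi)}$, $Y(\xi)=z_{j(\xi)}$. Fix large integers $K$ and $L>M$. A point of the block is a tuple $(k,u,d,\xi)$. Here $k$ is uniform on $\{0,\dots,K\}$, and given $k$ the others are independent: $u$ is uniform on $[L]^k$, $d$ is uniform on $[L]$, and $\xi$ has law $\nu$.

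A *seat* is a pair (point, date), weighted by the probability of the point. Of the two seats of a point, the one with $t\equiv k\pmod 2$ is the *leader* and has rank $i(\xi)$. The other is the *follower* and has rank $j(\xi)$.

For $0\le m<K$, $a\in[L]^m$ and $e\in[L-M]$, the *pool* $(a,e)$ consists of

- the followers of the points with $k=m$, $u=a$, $d=e$;
- the leaders of the points with $k=m+1$, $u=(a,\,e+i(\xi))$.

The pools are disjoint, and all seats of a pool have the same date. For each $\xi$, the followers of a pool have total weight $\nu(\xi)L^{-m-1}/(K+1)$, and so do its leaders.

Call a seat *free* if it lies in no pool. The free seats have total weight $2-2\frac K{K+1}\frac{L-M}L$. Set the demand to $G$ at pooled leaders, to $H$ at pooled followers, and to $z_M$ at free seats. The first assertion holds when $K$ and $L$ are large.

The stages are the words $v\in[L]^K$ in lexicographic order. At stage $v$, the *phase* $h$ of the pool $(a,e)$ is $-\infty$, $v_{m+1}-e$ or $+\infty$, according as $(v_1,\dots,v_m)$ precedes, equals or follows $a$. The *core* of the pool is the set of its seats of rank at least $h$. The atoms at date $t$ are the nonempty cores of that date, together with the remaining singletons. Phases are nondecreasing in $v$, so the σ-algebras increase.

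Put $\mu=z_h$ on each core whose phase satisfies $0\le h\le M$. Put $\mu=z_M$ on free seats, and $\mu=0$ elsewhere. We check the hypothesis of (7). It is clear on free seats and wherever $\mu=0$.

Consider the core of a pool $(a,e)$ with $0\le h\le M$, so that $v$ begins with $a$. Take a follower in it, at the point $(m,a,e,\xi)$. The leader of that point is either free or in the pool $((a_1,\dots,a_{m-1}),\,a_m-i(\xi))$, whose phase is $i(\xi)$. In both cases $\mu\ge X(\xi)$ at that leader. Hence the average of $D_t+\rho\mu_{3-t}-z_h$ over the core is at least a positive multiple of the left side of (8) at $z=z_h$. Thus $\lambda\ge\mu$.

Every pool passes through all the phases $0,\dots,M$. So $\mu$ is at some stage at least $X$ at each leader, and at some stage at least $Y$ at each follower. ∎

**Theorem 3.** *Let $T=2$, $1<p\le2$ and $\rho=\rho(A)$.*

1. *If $\rho<\rho_p$, the constant in (6) is the best possible.*
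2. *If $\rho\ge\rho_p$, there are a probability space, a finite refining scheme and a demand in $L^p$ such that $\sup_n|U_n|=\infty$ almost surely.*

*Proof.* The map $p\mapsto\rho_p$ increases continuously from $0$ to $1$ on $(1,2]$. In case 2 we may increase $p$ until $\rho=\rho_p$. So in both cases $\rho\le\beta:=\rho_p\le1$.

For $r\ge p$ set

$$\eta(r)=\frac{r-1}r-\frac{\rho\beta^{r-1}}{1+\beta^r}.$$

This function is smooth and increasing, and $\eta(p)=(1-\rho/\beta)/q\ge0$. Fix $r>p$ and write $\eta=\eta(r)$. As in the usual extremal example for Doob's inequality, take $X$ with $\mathbb P(X\ge z)=z^{-r}$ for $z\ge1$. Put $Y=\beta X$, $G=\eta X$ and $H=\eta Y$.

Let $\theta=1-\eta r/(r-1)\ge0$. For $z\ge1$ we have $\mathbb E(X1_{X\ge z})=\frac r{r-1}z^{1-r}$. It follows that:

- the first term of (8) equals $-\theta z^{1-r}$ for $z\ge1$, and equals $1-\theta-z\ge-\theta$ for $z\le1$;
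- the second term equals $\theta z^{1-r}$ for $z\ge\beta$, and is decreasing in $z$ on $[0,\beta]$.

So (8) holds for all $z\ge0$.

To obtain a finite space, round $\min(X,m)$ and $\min(Y,m)$ down to multiples of $1/m$, and call the results $X'$ and $Y'$. Put

$$G'=\mathbb E(G\mid X',Y'),\qquad H'=\mathbb E(H+\rho(X-X')\mid X',Y').$$

The left side of (8) is unchanged at each multiple of $1/m$ in $[0,m]$. Also $X'\ge1$, and $(X',Y')\to(X,Y)$ in $L^p$ as $m\to\infty$.

Write $S=\mathbb E(X^p+Y^p)\le2r/(r-p)$. For each $\delta>0$, Lemma 4 and Jensen's inequality now give a block with

$$\mathbb E\sum_t|D_t|^p\le\eta^pS+\delta,\qquad \mathbb E\sum_t\max_n|\lambda_{n,t}|^p\ge S-\delta,\qquad\max_n|\lambda_n|\ge1\ \text{everywhere}.$$

A block becomes a refining scheme when the full σ-algebra is appended. In case 1, the constant in (6) is therefore at least $1/\eta(r)$, and we let $r\downarrow p$.

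In case 2 we have $\eta(r)=O(r-p)$, so $\eta^pS=O((r-p)^{p-1})\to0$. After rescaling, we obtain blocks with $\|D^k\|_p\le2^{-k}$ and $\max_n|\lambda_n^k|\ge k$ everywhere. Apply Lemma 3 with $h_k=1$. Apart from $\lambda_n^k$, all terms in its formula are almost surely bounded in $k$. So the prices, and hence the controls, are almost surely unbounded. ∎

### 4.3 Bounded demand

Call a positive definite matrix $B$ *unstable* if there are constants $C,c>0$ with the following property. For every $\varepsilon>0$, some block satisfies

$$|D|\le C,\qquad\max_n|\lambda_n|\le C,\qquad\mathbb P(D\ne0)\le\varepsilon,\qquad\mathbb P\Big(\max_{n,m}|\lambda_n-\lambda_m|\ge1\Big)\ge c.$$

**Lemma 5.** *If $B$ is unstable, there are a finite refining scheme and a bounded demand for which $(U_n)$ is uniformly bounded and diverges almost surely.*

*Proof.* Take block $k$ with $\varepsilon=2^{-k}$. In Lemma 3, let $h_k=2^{-N_k}$, where $N_k$ is the number of $i<k$ with $D^i\ne0$. Then $\sum_kh_k|D^k|\le2C$ and $\sum_k|\mathbb ED^k|\le C$. So the demand and the prices are uniformly bounded.

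By the first Borel–Cantelli lemma, $\inf_kh_k>0$ almost surely. By the second, almost surely infinitely many blocks $k$ have oscillation at least $1$. During such a block the prices oscillate by at least $h_k$. ∎

Let $\mathbf J$ denote the all-ones matrix. Like Menshov's example [10], the next construction spreads the oscillation over many dyadic scales. An identity between tent functions lets the prices move while the demand vanishes, except near the boundary of the construction.

**Lemma 6.** *For $T=25$, the matrix $B_0=I+25\mathbf J$ is unstable.*

*Proof.* **Two identities.** Let $\psi(x)=(1-|x-1|)_+$, supported on $[0,2]$, and let $\chi(x)=\psi(x+1)$. Define triples $(\sigma_r,\gamma_r,\alpha_r)$, indexed by $r\in\mathbb Z/25$, as follows.

| Number of indices $r$ | $\sigma_r$ | $\gamma_r$ | $\alpha_r$ |
|---|---|---|---|
| 8 | $+1$ | $0$ | $1$ |
| 4 | $-1$ | $0$ | $1/2$ |
| 8 | $-1$ | $1/2$ | $1/2$ |
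| 4 | $-1$ | $1$ | $1/2$ |
| 1 | $+1$ | $-1$ | $1$ |

The relation $2\psi(x)=\psi(2x)+2\psi(2x-1)+\psi(2x-2)$ gives

$$\sum_r\sigma_r\,\psi\Big(\frac{x-\gamma_r}{\alpha_r}\Big)=\chi(x)\qquad(x\in\mathbb R). \tag{9}$$

Since $\chi(y)=(1-y)_+$ for $y\ge0$, we also have

$$\sum_r\sigma_r\,\chi(\gamma_r+\alpha_rx)=4(1-x)_+-4(1-x/2)_++\psi(x)=-\psi(x)\qquad(x\ge0). \tag{10}$$

**Main points.** Fix a large $K$ and let $N=4^K$. The dates are taken in $\mathbb Z/25$, and the stages are the integers $n$ with $|n|\le2N$. We use unnormalized weights. The *main points*, each of weight $1$, are the tuples

$$(s,b,\ell,a)\in\{\pm1\}\times[N]\times\{2,4,\dots,2^K\}\times\mathbb Z/25 .$$

At date $t$, put $r=t+a$. The point receives the *label* $(s',b',\ell')=(s\sigma_r,\ b+\ell\gamma_r,\ \ell\alpha_r)$, which is a triple of integers, and the price

$$\lambda_{n,t}=\pi_n:=s'\psi(x),\qquad x=(n-b')/\ell'.$$

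By (9), $\sum_t\lambda_{n,t}=s\chi((n-b)/\ell)$. Hence

$$(B_0\lambda_n)_t=s'\big[\psi(x)+25\,\sigma_r\,\chi(\gamma_r+\alpha_rx)\big].$$

Fix a date $t$ and a label occurring at that date. For each $r$, at most one main point receives this label through $r$. Call the label *complete* if all $25$ such points exist. Let $R_n$ be the sum of $(B_0\lambda_n)_t$ over the points that exist.

For a complete label, (10) gives $R_n=0$ for all $n\ge b'$. For every label, $R_n=O(1)$ and $R_n-R_{n-1}=O(1/\ell')$, with absolute constants, and $R_n=0$ for $n\ge b'+2\ell'$.

A label is complete if $2\le\ell'\le2^{K-1}$ and $2^K<b'\le N-2^K$. So there are $O(N+K2^K)=O(N)$ pairs (date, incomplete label).

**Extra points.** For each such pair, add $2\ell'$ points indexed by $\tau\in\{b'+1,\dots,b'+2\ell'\}$, each of weight $1/(2\ell')$. They carry the label at date $t$ and no label at other dates. For $n\ge b'$ put

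$$F_n=R_n+26\pi_n-\frac{625}{26}\min\Big(1,\frac{n-b'}{2\ell'}\Big)\pi_n .$$

This sequence vanishes for $n\ge b'+2\ell'$, and its increments are $O(1/\ell')$. Thus the numbers $d_\tau=-\frac{52}{25}\ell'(F_\tau-F_{\tau-1})$ are bounded by an absolute constant. At the point $\tau$ set

$$D_t=F_{b'},\qquad D_{t+1}=d_\tau,\qquad\lambda_{n,t}=\pi_n,\qquad\lambda_{n,t+1}=1_{n\ge\tau}\,\frac{d_\tau-25\pi_n}{26}.$$

All other prices and demands at extra points are zero. The demand is zero at all main points.

**The σ-algebras.** The atoms of $\mathcal F_{n,t}$ are:

- (a) for each label with $b'\le n$, the set of points carrying it at date $t$;
- (b) the singletons of the extra points attached to date $t-1$ with $\tau\le n$;
- (c) the set of all remaining points.

These σ-algebras increase with $n$. The price $\lambda_{n,t}$ is constant on each atom and vanishes on (c).

We verify (4). On an atom (a) with a complete label, it is the equation $R_n=0$. On an atom (a) with an incomplete label, the weighted sum of $(B_0\lambda_n-D)_t$ is

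$$F_n-F_{b'}+\frac{25}{52\,\ell'}\sum_{\tau\le n}d_\tau=0.$$

On an atom (b), it reads $(d_\tau-25\pi_n)+25\pi_n=d_\tau$. The atom (c) is invariant under reversal of the signs $s$ and $s'$. This reversal preserves the weights and changes the signs of $\lambda_n$ and $D$, so (4) holds there too.

Finally, the main points have total weight $50KN$ and the extra points have total weight $O(N)$. Hence $\mathbb P(D\ne0)=O(1/K)$. At every main point, each coordinate of $\lambda_n$ oscillates by $1$, and so does the sum of the coordinates. ∎

### 4.4 Three dates, and weak coupling

Instability can be transferred from one matrix to another in two ways.

**Lemma 7.** *Let $B$ be unstable.*

1. *If $B'$ is positive definite and $x^\top Bx=\min_y\,(x,y)^\top B'(x,y)$, then $B'$ is unstable.*
2. *Let $B_*=\mathbf J+\varepsilon I$ be of size $3$, with $\varepsilon>0$. Suppose that $B=\sum_ew_eL_e^\top B_*L_e$ is a finite sum, where $w_e>0$ and each coordinate of $L_ex$ is $0$ or of the form $\pm x_v$. Then $B_*$ is unstable.*

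*Proof.* 1. In a block for $B$, give the new dates zero demand and the full σ-algebra. The minimizer $y(x)$ is linear and satisfies $B'(x,y(x))=(Bx,0)$. So the new prices are $(\lambda_n,y(\lambda_n))$.

2. From a block for $B$, form the points $(\omega,e,s,a)$, with $s=\pm1$ and $a\in\mathbb Z/3$, and with probabilities proportional to $\mathbb P(\omega)w_e$. Let $W_v$ be the sum of $w_e$ over the pairs $(e,i)$ with $(L_ex)_i=\pm x_v$. It is positive because $B$ is positive definite.

At date $t\in\mathbb Z/3$, put $i=t+a$ and $\lambda'_{n,t}=s(L_e\lambda_n)_i$.

- If $(L_ex)_i=\sigma x_v$, the σ-algebra reveals $v$, the sign $s'=s\sigma$, and the atom of $\mathcal F_{n,v}$ containing $\omega$. The demand is $s'D_v/W_v$.
- The points with $(L_ex)_i\equiv0$ form a single atom, with demand zero.

On this last atom, (4) holds by symmetry in $s$. For the other atoms, fix $\omega$, $v$ and $s'$. Since $B_*$ commutes with rotations of the dates, the conditional mean of $(B_*\lambda'_n)_t$ is

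$$\frac{s'}{W_v}\Big(\sum_ew_eL_e^\top B_*L_e\lambda_n\Big)_v=\frac{s'}{W_v}(B\lambda_n)_v .$$

So (4) follows from the same system for the original block. The bounds $C$ and $c$ change only by factors depending on the $w_e$, and the probability of a nonzero demand does not increase. ∎

**Theorem 4.** *In each of the following cases there are a probability space, a finite refining scheme and a bounded demand for which $(U_n)$ is uniformly bounded and diverges almost surely.*

1. *$T=25$ and $A=B_0^{-1}$.*
2. *$T=3$ and $u^\top Au=\sum_tu_t^2+\kappa\sum_{s<t}(u_s-u_t)^2$, for every sufficiently large $\kappa$.*
3. *For any given $\delta>0$, some $T$ and some $A$ with $\rho(A)<1+\delta$.*

*Proof.* Case 1 follows from Lemmas 5 and 6.

*Case 2.* Let $g_\varepsilon$ be the quadratic form of the matrix $\mathbf J+\varepsilon I$ of size $3$. With $y_0=y_{25}=0$, put

$$\Phi_\varepsilon(x,y)=625\sum_{t=1}^{25}g_\varepsilon(x_t,y_{t-1},-y_t),\qquad x^\top M_\varepsilon x=\min_y\Phi_\varepsilon(x,y).$$

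The $25$ numbers $x_t+y_{t-1}-y_t$ are arbitrary subject to having sum $\sum_tx_t$. Hence $M_0=25\mathbf J$. The form $\Phi_0(0,\cdot)$ is positive definite, so $M_\varepsilon\to M_0$ as $\varepsilon\to0$. Thus $R=B_0-M_\varepsilon$ tends to $I$.

Now write

$$x^\top Rx=\sum_{s<t}|R_{st}|\,g_\varepsilon(x_s,\operatorname{sgn}(R_{st})x_t,0)+\sum_t\Big(\frac{R_{tt}}{1+\varepsilon}-\sum_{s\ne t}|R_{st}|\Big)g_\varepsilon(x_t,0,0).$$

For small $\varepsilon>0$ all coefficients are nonnegative. The form $\Phi_\varepsilon(x,y)+x^\top Rx$ is then positive definite, and its minimum over $y$ is $x^\top B_0x$. Its matrix is unstable by part 1 of Lemma 7, and it has the shape required in part 2. So $\mathbf J+\varepsilon I$ is unstable.

For the stated cost, $A^{-1}=(I+\kappa\mathbf J)/(1+3\kappa)$. Multiplying the cost by a positive constant does not change $U_n$. We conclude by Lemma 5 with $\varepsilon=1/\kappa$.

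*Case 3.* We have

$$x^\top B_0x=25\sum_{s<t}(x_s+x_t)^2-574\sum_tx_t^2.$$

Replace each $(x_s+x_t)^2$ by $m\sum_{i=1}^m(y_i-y_{i-1})^2$, where $y_0=x_s$, $y_m=-x_t$, and $y_1,\dots,y_{m-1}$ are new variables attached to the pair $(s,t)$. Minimizing over the new variables gives back $x^\top B_0x$, and the minimizer is unique. So the new matrix $B'$ is positive definite, and it is unstable by part 1 of Lemma 7.

In the row of a new variable, the diagonal entry and the sum of the moduli of the other entries both equal $50m$. In the row of $x_t$, they equal $600m-574$ and $600m$. The matrix $\Gamma$ is similar to the one with off-diagonal entries $|B'_{st}|/B'_{ss}$ and zero diagonal. Hence $\rho\le600m/(600m-574)$, which tends to $1$. Lemma 5 concludes. ∎

**Corollary 5.** *For $1<p\le\infty$, $\rho_p$ is the largest number $r$ such that $\rho(A)<r$ guarantees $U_n\to D$ almost surely, for every horizon, every finite refining scheme and every $D\in L^p$.*

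*Proof.* Combine Theorem 2 with Theorem 3 when $p<2$, and with case 3 of Theorem 4 when $p\ge2$. ∎

## 5 Dual Approximate Dynamic Programming

### 5.1 Presentation of the problem

We turn to a production problem of the kind considered in [3, 8]. The controls are now adapted to a filtration $(\mathcal F_t)_{t\in[T]}$, and each sequence $(\mathcal F_{n,t})_n$ increases and generates $\mathcal F_t$.

There are $N$ units. Once its state is eliminated, unit $i$ has a cost $j^i(\omega,u)$, measurable in $\omega$ and of class $C^2$ in $u\in\mathbb R^T$. We assume that $mI\preceq\nabla^2j^i\preceq MI$ for constants $0<m\le M$, that $j^i(\cdot,0)\in L^1$, and that $\nabla j^i(\cdot,0)\in L^2$. One further unit, without dynamics, produces $V_t$ at cost $V_t^2/(2c)$. For an adapted demand $D\in L^2$, the problem is

$$\min\ \mathbb E\Big(\sum_{i=1}^Nj^i(U^i)+\frac1{2c}\sum_tV_t^2\Big)\quad\text{s.t.}\quad U_t^i,V_t\in L^2(\mathcal F_t),\quad\sum_iU_t^i+V_t=D_t. \tag{11}$$

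Its relaxation conditions the last constraint on $\mathcal F_{n,t}$.

**Proposition 6.** *There is a constant $c_0=c_0(T,m,M)$ such that, if $c>Nc_0$, the relaxed optimal controls of all units converge almost surely to the optimal controls of (11).*

*Proof.* We regard adapted processes as random variables on $\Omega\times[T]$, with uniform weights on the dates, and define $\mathcal F_n$ as in Theorem 2. Put

$$(QX)_t=T^{-2}\sum_{k,s}\mathbb E(X_s\mid\mathcal F_{\min(k,t)}).$$

This is a symmetric Markov operator, because

$$\mathbb E\sum_tY_t(QX)_t=T^{-2}\sum_{k,s,t}\mathbb E\big(\mathbb E(Y_t\mid\mathcal F_k)\,\mathbb E(X_s\mid\mathcal F_k)\big).$$

Let $S^i(\lambda)$ be the adapted minimizer of $\mathbb E(j^i(U)-\lambda^\top U)$. Put $Z=S^i(\lambda)-S^i(\lambda')$ and $\mu=\lambda-\lambda'$. Subtracting the first-order conditions gives

$$\mathbb E\big((HZ)_t\mid\mathcal F_t\big)=\mu_t,$$

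where $H$ is a random symmetric matrix with $mI\preceq H\preceq MI$. We claim that any such system implies

$$|Z_t|\le C(T,m,M)\sum_{k\le t}\sum_s\mathbb E(|\mu_s|\mid\mathcal F_k).$$

We argue by induction on $T$. We may replace $H$ by $\mathbb E(H\mid\mathcal F_T)$. The last equation then gives

$$Z_T=\Big(\mu_T-\sum_{s<T}H_{Ts}Z_s\Big)\Big/H_{TT},$$

which settles $T=1$. Substituting it into the other equations gives a system of the same form with $T-1$ dates. Its matrix is a Schur complement of $H$, so it also lies between $mI$ and $MI$. Its right-hand sides are $\mu_t-\mathbb E(H_{tT}\mu_T/H_{TT}\mid\mathcal F_t)$. Since $|H_{tT}|/H_{TT}\le M/m$, the claim follows for $t<T$, and then for $t=T$.

Thus $|S^i(\lambda)-S^i(\lambda')|\le c_0Q|\lambda-\lambda'|$ with $c_0=CT^2$. Apply Theorem 1 with $p=2$, $\rho=Nc_0/c$ and $\Psi(\lambda)=(D-\sum_iS^i(\lambda))/c$.

The controls $S^i(\lambda_n)$ and $c\lambda_n$ are feasible for the relaxed problem and minimize its Lagrangian, so they are its unique solution. The same holds for $\lambda$ and (11). The conclusion follows from $\lambda_n\to\lambda$ and $Q|\lambda_n-\lambda|\to0$. ∎

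### 5.2 A single relaxed constraint

With nonanticipative controls, divergence can occur when only one constraint is relaxed. Consider a slow unit, which must decide knowing only a σ-algebra $\mathcal B$, and a fast unit. For $a>0$ the problem is

$$\min\ \mathbb E\Big(\frac{U^2}{2a}+\frac{V^2}2\Big)\quad\text{s.t.}\quad U\text{ is }\mathcal B\text{-measurable},\quad U+V=D.$$

We relax the last constraint along a filtration $(\mathcal F_n)$ generating $\mathcal F$.

**Proposition 7.** *If $a<1$ and $D\in L^2$, the relaxed optimal controls converge almost surely. If $a=625$, there is an instance with $D$ bounded and every $\mathcal F_n$ finite in which both $U_n$ and $V_n$ diverge almost surely.*

*Proof.* The optimality conditions are

$$V_n=\lambda_n,\qquad U_n=a\,\mathbb E(\lambda_n\mid\mathcal B),\qquad\lambda_n=\mathbb E\big(D-a\,\mathbb E(\lambda_n\mid\mathcal B)\mid\mathcal F_n\big).$$

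For $a<1$, apply Theorem 1 with $p=2$ and $Q=\mathbb E(\cdot\mid\mathcal B)$.

For $a=625$, take the example in case 1 of Theorem 4. Work on $\Omega\times[25]$ with uniform weights on the second factor. Let $\mathcal B$ be generated by the first coordinate, define $\mathcal F_n$ as in Theorem 2, and set $D(\omega,t)=D_t(\omega)$.

Then $U_n=25\sum_t\lambda_{n,t}$, and the optimality conditions are exactly (4) for $B_0$. At the main points of Lemma 6, each coordinate of the price and the sum of the coordinates oscillate by $1$. The proof of Lemma 5 therefore shows that both $V_n$ and $U_n$ diverge almost surely. ∎
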